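# Asymptotically Optimal Quantum Hypothesis Testing under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Stein's lemma identifies the relative entropy as the best error exponent for distinguishing $n$ copies of a state $\rho$ from $n$ copies of a state $\sigma$. We determine the exponent when the measurement must be $\epsilon$-differentially private in the central model of Aaronson and Rothblum [2019]. For all finite-dimensional states and all $\epsilon>0$, it equals
$$D_\epsilon(\rho\|\sigma)=\max_{x>0}\int_x^{e^\epsilon x}\frac{\|\rho-\gamma\sigma\|_1-|1-\gamma|}{2\gamma}\,d\gamma .$$
We also prove a strong converse and find the exact $\sqrt n$ term. The lower bound on the error assumes privacy only on product states. It is attained by a test that is private on all states and depends on $\rho$ only through a scalar threshold. For commuting states, $D_\epsilon$ is the transportation cost of private best arm identification, but the direct quantum version of that cost is not attainable in general. Privacy leaves the exponent unchanged exactly when $\epsilon$ is at least the Hilbert projective distance between the states.

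## 1 Introduction

In asymmetric quantum hypothesis testing, an observer receives $n$ copies of either $\rho$ or $\sigma$. The probability of rejecting $\rho$ wrongly is held below a level $\alpha$, and the probability of the opposite error is minimized. Quantum Stein's lemma states that this minimum decays with exponent $D(\rho\|\sigma)=\mathrm{Tr}\,\rho(\log\rho-\log\sigma)$ [Hiai and Petz, 1991; Ogawa and Nagaoka, 2000]. The $\sqrt n$ correction is also known [Tomamichel and Hayashi, 2013; Li, 2014].

If each copy belongs to a different person, the decision should reveal little about any single copy. Aaronson and Rothblum [2019] formalized this as differential privacy (DP) for measurements: a trusted curator may measure all registers jointly, but changing one register may change each outcome probability by a factor of at most $e^\epsilon$. To our knowledge, Stein's exponent in this model has not been determined for noncommuting states.

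Classical results suggest an answer. In their study of private fixed-budget best arm identification, Chen et al. [2026] bound an error probability by moving from an alternative instance to the true one through an intermediate instance. Privacy pays for one step and a change of measure pays for the other. They then use the resulting cost as the energy of a Gibbs decision rule. The quantum transcription of their cost is
$$d_\epsilon(\rho,\sigma)=\min_{\tau\text{ a state}}\Big\{\frac\epsilon2\|\rho-\tau\|_1+D(\tau\|\sigma)\Big\}.\tag{1}$$
We show that (1) is not the quantum exponent. The two-step argument does give the exact answer once the single intermediate instance is replaced by a family of operators indexed by a complex parameter.

**Contributions.** First, we prove a lower bound on the error of every test that is $\epsilon$-DP on product states, with explicit terms of order $n$ and $\sqrt n$. Second, we give a test, Pri-Mix, that is $\epsilon$-DP on all states and matches both terms. Third, we find the exact value of $\epsilon$ beyond which privacy costs nothing. Finally, we determine the best exponent of private tests that measure one copy at a time. It is strictly smaller, for every $\epsilon$, whenever $\rho$ and $\sigma$ have no common nontrivial invariant subspace.

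## 2 Related Work

**Classical private testing.** Canonne et al. [2019] showed that a randomized test based on the clamped likelihood ratio has optimal sample complexity up to constants. For Bernoulli laws, the cost (1) governs private regret minimization [Azize et al., 2025] and best arm identification [Jourdan and Azize, 2025; Chen et al., 2026]. The closest result to ours is that of Jacobsen et al. [2026], who identify the classical cost (1) as the optimal growth rate of private e-values. These arguments use couplings or pointwise clamping, neither of which is available for noncommuting states.

**Quantum private testing.** Earlier work treats the local model, in which each copy passes through its own private channel. See Angrisani and Kashefi [2022] and Hirche and Tomamichel [2024] for converse bounds on the exponent, Cheng et al. [2024] and Nuradha and Wilde [2025] for sample complexity, and Yoshida [2026] for the high-privacy limit. Local converse bounds do not apply to a central curator. In the central model, Aaronson and Rothblum [2019] showed that privacy on product states is weaker than privacy on all states. They also noted that their examples of private measurements beyond product measurements were artificial. We show that the two privacy notions have the same value in Stein's problem, and that this basic task needs joint measurements.

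**Integral formulas and interpolation.** Our exponent truncates the integral formula of Frenkel [2023], in the form given by Hirche and Tomamichel [2024]. The operator $H$ below truncates the related layer cake representation [Cheng and Liu, 2025]. Complex interpolation is an established tool for entropy inequalities [Beigi, 2013; Sutter et al., 2017]. To build our interpolating family, we borrow the factorization of sectorial matrix functions [Clancey and Gohberg, 1981] and the factorization method for isospectral flows [Reyman and Semenov-Tian-Shansky, 1994].

## 3 Problem Setting

Fix $d\ge2$, $\epsilon>0$ and density matrices $\rho,\sigma$ on $\mathbb C^d$, with no assumption on their supports. A test is an operator $0\le T\le I$ on $(\mathbb C^d)^{\otimes n}$. On input $\xi$, it declares "$\rho$" with probability $\mathrm{Tr}\,T\xi$. Its type I error is $1-\mathrm{Tr}\,T\rho^{\otimes n}$, and its type II error is $\mathrm{Tr}\,T\sigma^{\otimes n}$.

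**Differential privacy.** Two states of $n$ registers are *neighbors* if they agree after some single register is traced out.

**Definition 3.1.** A test $T$ is $\epsilon$-DP on a class of states if $\mathrm{Tr}\,A\xi\le e^\epsilon\,\mathrm{Tr}\,A\xi'$ for both $A\in\{T,I-T\}$ and all neighbors $\xi,\xi'$ in the class.

For $\alpha\in(0,1)$, let $\beta_n^{\rm all}(\alpha)$ be the least type II error of a test that has type I error at most $\alpha$ and is $\epsilon$-DP on all states. Define $\beta_n^{\rm prod}(\alpha)$ in the same way for product states. Then $\beta_n^{\rm prod}\le\beta_n^{\rm all}$. Aaronson and Rothblum call two states neighbors when a channel on one register maps one to the other. The optimal errors under their definition lie between these two quantities, so our results cover them as well.

We write $q_\alpha$ for the $\alpha$-quantile of the standard normal law.

## 4 Lower Bound

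We begin with the divergence that governs the problem. For $\gamma>0$, set
$$\delta(\gamma)=\tfrac12\big(\|\rho-\gamma\sigma\|_1-|1-\gamma|\big)=\begin{cases}\mathrm{Tr}(\gamma\sigma-\rho)_+,&\gamma\le1,\\ \mathrm{Tr}(\rho-\gamma\sigma)_+,&\gamma\ge1.\end{cases}$$
This function is continuous, nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. Frenkel's formula [Frenkel, 2023, Theorem 6; Hirche and Tomamichel, 2024, Corollary 2.3 and Lemma 2.5] states that
$$D(\rho\|\sigma)=\int_0^\infty\delta(\gamma)\,\frac{d\gamma}\gamma.\tag{2}$$
We keep only the heaviest window of logarithmic length $\epsilon$:
$$D_\epsilon=D_\epsilon(\rho\|\sigma):=\max_{x>0}\int_x^{e^\epsilon x}\delta(\gamma)\,\frac{d\gamma}\gamma.\tag{3}$$
By the intermediate value theorem, there are $a\in[e^{-\epsilon},1]$ and $b=e^\epsilon a$ with $\delta(a)=\delta(b)$. We fix such a pair throughout. Let $P_\gamma$ project onto the strictly positive eigenspaces of $\rho-\gamma\sigma$, and define
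$$H=\int_a^bP_\gamma\,\frac{d\gamma}\gamma,\qquad \mu=\mathrm{Tr}\,\rho H,\qquad V_\epsilon=\mathrm{Tr}\,\rho H^2-\mu^2 .$$
The Hilbert projective distance is $\Omega(\rho,\sigma)=\inf\{\log(y/x):x,y>0,\ x\sigma\le\rho\le y\sigma\}\in[0,\infty]$. The following properties are proved in Appendix A.

**Proposition 4.1.**

1. The window $[a,b]$ attains the maximum in (3), and
$$D_\epsilon=\log a+\mu=\min_{\ell\ge0}\Big\{\epsilon\ell+\int_0^\infty(\delta(\gamma)-\ell)_+\frac{d\gamma}\gamma\Big\}.$$
2. $D_\epsilon(\rho\|\sigma)\le d_\epsilon(\rho,\sigma)$, with equality if $\rho$ and $\sigma$ commute.
3. $D_\epsilon(\rho\|\sigma)=D(\rho\|\sigma)$ if and only if $\epsilon\ge\Omega(\rho,\sigma)$. In that case, $V_\epsilon$ is the variance of $\log\rho-\log\sigma$ in the state $\rho$.

The lower bound on the error probability is proved in Appendix C.

**Theorem 4.2 (Lower Bound).** For every $\alpha\in(0,1)$,
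$$-\log\beta_n^{\rm prod}(\alpha)\le nD_\epsilon+\sqrt{nV_\epsilon}\,q_\alpha+o(\sqrt n).$$

**Discussion of Theorem 4.2.** The minimum in Proposition 4.1(1) has the same two parts as (1). Lowering the curve $\delta$ by $\ell$ costs $\epsilon\ell$, and what remains is charged as a relative entropy through (2). For commuting states, the lowered curve belongs to an intermediate state at trace distance $\ell$ from $\rho$. In general no such state exists, as Section 7 shows.

Our proof therefore uses unnormalized intermediate operators $\omega_z=G(z)\rho G(z)^*$, where $G$ is holomorphic on a strip. Privacy compares $\sigma$ with $\omega_z$ near one edge of the strip. The three-lines theorem then carries the comparison to $\omega_0=\rho$. The privacy step thus sits next to $\sigma$, whereas in (1) it sits next to $\rho$.

## 5 Pri-Mix: A Test Matching the Lower Bound

We now construct an observable that estimates $D_\epsilon(\cdot\|\sigma)$ and use it as the energy of a randomized decision.

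**Admissible weights.** Let
$$\mathcal K=\{m>0:\ \mathrm{Tr}\,\sigma m=1,\ \lambda_{\max}(m)\le e^\epsilon\lambda_{\min}(m)\},$$
where $m$ ranges over $d\times d$ matrices. Its elements play the role of clamped likelihood ratios. They satisfy $e^{-\epsilon}I\le m\le e^\epsilon I$. The set $\mathcal K$ is compact and convex, and it contains a neighborhood of $I$ in the $(d^2-1)$-dimensional affine space of Hermitian $m$ with $\mathrm{Tr}\,\sigma m=1$.

**Mixture.** With $\pi$ the uniform probability measure on $\mathcal K$, define
$$M_n=\int_{\mathcal K}m^{\otimes n}\,\pi(dm).$$

**Algorithm 1: Pri-Mix$(\sigma,\epsilon,\Lambda)$**

1. Measure the observable $\log M_n$ on the $n$ registers, and call the outcome $S$.
2. Declare "$\rho$" with probability $e^S/(e^S+\Lambda)$, and "$\sigma$" otherwise.
3. Release only the declaration.

The resulting test is $T_{n,\Lambda}=M_n(M_n+\Lambda I)^{-1}$. Its privacy is proved in Appendix D.

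**Theorem 5.1 (Differential Privacy).** For all $n$ and $\Lambda>0$, the test $T_{n,\Lambda}$ is $\epsilon$-DP on all states.

**Role of the mixture.** Step 2 is a soft likelihood ratio rule of the kind used by Canonne et al. [2019]. Classically, one well-chosen weight is enough, and mixing only removes the need to know $\rho$. Here the weights do not commute, and their mixture can do strictly better than each of them (Theorem 6.3).

## 6 Upper Bound

The next result is proved in Appendix E.

**Theorem 6.1 (Upper Bound).** The type II error of $T_{n,\Lambda}$ is at most $1/\Lambda$. If $\log\Lambda=nD_\epsilon+y\sqrt n$ for a fixed $y<\sqrt{V_\epsilon}\,q_\alpha$, then its type I error is at most $\alpha$ for all large $n$.

Theorems 4.2, 5.1 and 6.1 together give our main result.

**Corollary 6.2 (Private Quantum Stein's Lemma).** For all $\rho,\sigma$, all $\epsilon>0$, all $\alpha\in(0,1)$, and both $\beta_n\in\{\beta_n^{\rm all},\beta_n^{\rm prod}\}$,
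$$-\log\beta_n(\alpha)=nD_\epsilon(\rho\|\sigma)+\sqrt{nV_\epsilon}\,q_\alpha+o(\sqrt n).$$

The exponent does not depend on $\alpha$, which is the strong converse.

**Comparison with the non-private lemma.** By Proposition 4.1(3), the expansion coincides with that of Tomamichel and Hayashi [2013] and Li [2014] when $\epsilon\ge\Omega(\rho,\sigma)$. For every smaller $\epsilon$, the exponent is strictly below $D(\rho\|\sigma)$.

**Comparison with single-copy measurements.** Call a test *sequential* if it measures the registers in order, once each, and then decides by a randomized rule. Each measurement has finitely many outcomes and may depend on the earlier outcomes. Only the final decision has to be private. The following is proved in Appendix F.

**Theorem 6.3.** For every $\alpha\in(0,1)$ and either privacy notion, the best type II exponent of sequential $\epsilon$-DP tests is
$$D_\epsilon^{\rm seq}=\max_{m\in\mathcal K}\mathrm{Tr}\,\rho\log m .$$
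If $\rho$ and $\sigma$ have no common invariant subspace other than $0$ and $\mathbb C^d$, then $D_\epsilon^{\rm seq}<D_\epsilon$ for every $\epsilon>0$.

**Proof sketch.** Both bounds rest on four lemmas, stated in Appendix B. Lemma B.1 turns privacy into an upper bound on $\mathrm{Tr}\,T\omega^{\otimes n}$ for every $\omega\ge0$. Lemma B.2 shows that $M_n$ obeys the same type of bound and dominates every $m^{\otimes n}$, $m\in\mathcal K$, up to a polynomial factor. Lemma B.3 constructs the function $G$.

Lemma B.4 uses $G$ to prove a central limit theorem for the logarithm of *any* operator with the two properties in Lemma B.2. Applied to $M_n$, it gives the upper bound. Applied to $M_n+T/\beta$, where $T$ is a competing test with type II error at most $\beta$, it gives the lower bound.

## 7 An Example

Let $\mathsf X,\mathsf Z$ be Pauli matrices and let $x>0$. Take
$$\rho=\frac{e^{x\mathsf X}}{2\cosh x},\qquad\sigma=\frac{e^{x\mathsf Z}}{2\cosh x},\qquad\epsilon=2\sqrt2\,x .$$
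The operator $\log\rho-\log\sigma=x(\mathsf X-\mathsf Z)$ has norm $\epsilon/2$. Hence every state $\tau$ satisfies
$$D(\tau\|\sigma)\ge\mathrm{Tr}\,\tau(\log\rho-\log\sigma)\ge D(\rho\|\sigma)-\frac\epsilon2\|\rho-\tau\|_1 .$$
So $d_\epsilon(\rho,\sigma)=D(\rho\|\sigma)$, and (1) predicts that privacy is free.

However, $\sigma^{-1}\rho$ has determinant $1$ and trace $2\cosh^2x$, so $\cosh(\Omega/2)=\cosh^2x$. Comparing Taylor coefficients gives $\cosh^2x>\cosh(\sqrt2x)$, and therefore $\Omega>\epsilon$. Proposition 4.1(3) and Theorem 6.3 yield
$$D_\epsilon^{\rm seq}<D_\epsilon(\rho\|\sigma)<d_\epsilon(\rho,\sigma).$$
As $x$ varies, this gives both strict inequalities at every privacy level.

## 8 Conclusion

We determined the first two terms of Stein's lemma for quantum states under pure central differential privacy. The exponent is the largest part of Frenkel's integral that fits in a window of logarithmic length $\epsilon$. We have not addressed the Chernoff and Hoeffding exponents, approximate privacy, general LOCC tests, or efficient circuits for Pri-Mix.

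## References

- S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.
- A. Angrisani and E. Kashefi. Quantum local differential privacy and quantum statistical query model. arXiv:2203.03591, 2022.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. 2025.
- S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. J. Math. Phys., 2013.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.
- C. Canonne, G. Kamath, A. McMillan, A. Smith and J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
- K. Chen, J. Bian, Y. Wu and V. Y. F. Tan. Asymptotically optimal best arm identification with fixed-budget under differential privacy. NeurIPS, 2026.
- H.-C. Cheng, C. Hirche and C. Rouzé. Sample complexity of locally differentially private quantum hypothesis testing. arXiv:2406.18658, 2024.
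- H.-C. Cheng and P.-C. Liu. Error exponents for quantum packing problems via an operator layer cake theorem. arXiv:2507.06232, 2025.
- K. Clancey and I. Gohberg. *Factorization of Matrix Functions and Singular Integral Operators*. Birkhäuser, 1981.
- P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
- P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. Quantum 7:1102, 2023.
- F. Hiai and D. Petz. The proper formula for relative entropy and its asymptotics in quantum probability. Commun. Math. Phys., 1991.
- C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. Commun. Math. Phys., 2024. arXiv:2306.12343.
- B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz and A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952, 2026.
- M. Jourdan and A. Azize. Optimal best arm identification under differential privacy. 2025.
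- K. Li. Second-order asymptotics for quantum hypothesis testing. Ann. Statist., 2014.
- T. Nuradha and M. M. Wilde. Contraction of private quantum channels and private quantum hypothesis testing. IEEE Trans. Inf. Theory, 2025.
- T. Ogawa and H. Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. IEEE Trans. Inf. Theory, 2000.
- A. Reyman and M. Semenov-Tian-Shansky. Group-theoretical methods in the theory of finite-dimensional integrable systems. In *Dynamical Systems VII*, Springer, 1994.
- D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. Commun. Math. Phys., 2017.
- M. Tomamichel and M. Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. IEEE Trans. Inf. Theory, 2013.
- Y. Yoshida. Optimal quantum locally differentially private mechanisms in the high-privacy regime. arXiv:2605.27278, 2026.

## Appendix A. Properties of the Divergence

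*Proof of Proposition 4.1.* (1) For every $\ell\ge0$, each window integral in (3) is at most $\epsilon\ell+\int_0^\infty(\delta-\ell)_+\,d\gamma/\gamma$. We have $\delta\ge\delta(a)$ on $[a,b]$ and $\delta\le\delta(a)$ elsewhere. So equality holds for the window $[a,b]$ and $\ell=\delta(a)$, and both choices are optimal.

Put $E(\gamma)=\mathrm{Tr}(\rho-\gamma\sigma)_+=\delta(\gamma)+(1-\gamma)_+$. For $x\in[e^{-\epsilon},1]$, integrating $(1-\gamma)_+/\gamma$ gives
$$\int_x^{e^\epsilon x}\delta\,\frac{d\gamma}\gamma=\log x+1-x+\int_x^{e^\epsilon x}E\,\frac{d\gamma}\gamma.\tag{4}$$
The function $E(\gamma)=\max_{0\le Q\le I}\mathrm{Tr}\,Q(\rho-\gamma\sigma)$ is convex and has subgradient $-\mathrm{Tr}\,\sigma P_\gamma$. Therefore
$$\int_a^b\mathrm{Tr}\,\sigma P_\gamma\,d\gamma=E(a)-E(b)=1-a.\tag{5}$$
Substituting $E(\gamma)=\mathrm{Tr}\,P_\gamma(\rho-\gamma\sigma)$ and (5) into (4) at $x=a$ gives $D_\epsilon=\log a+\mu$.

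(2) Let $\delta_\tau$ be the curve of the pair $(\tau,\sigma)$. The triangle inequality gives $\delta\le\delta_\tau+\frac12\|\rho-\tau\|_1$. Integrating over $[a,b]$ and applying (2) to $\tau$ proves the inequality.

For commuting states, take $\tau=\rho-(\rho-b\sigma)_++(a\sigma-\rho)_+$. In a common eigenbasis, this clamps $\rho$ between $a\sigma$ and $b\sigma$. It is a state because $\delta(a)=\delta(b)$. It satisfies $\frac12\|\rho-\tau\|_1=\delta(a)$ and $\delta_\tau=(\delta-\delta(a))_+$, so part (1) gives equality.

(3) By (2), $D_\epsilon=D$ holds exactly when $\delta$ vanishes outside some window of logarithmic length $\epsilon$ that contains $1$. For $x\le1\le y$, the condition $\delta(x)=\delta(y)=0$ means $x\sigma\le\rho\le y\sigma$. This proves the equivalence.

In this case, restrict to the common support of $\rho$ and $\sigma$. For any state $\rho'$ on it, apply (2) and (4) to $\rho'$ and bound $\mathrm{Tr}(\rho'-\gamma\sigma)_+$ below by $\mathrm{Tr}\,P_\gamma(\rho'-\gamma\sigma)$. With (5), this gives $D(\rho'\|\sigma)\ge\log a+\mathrm{Tr}\,\rho'H$. Equality holds at the interior point $\rho'=\rho$, so the gradients agree there. Hence $H$ and $\log\rho-\log\sigma$ differ by a multiple of the identity. ∎

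## Appendix B. Supporting Lemmas

For a $d\times d$ matrix $\omega\ge0$, define $h(\omega)=\max_{m\in\mathcal K}\mathrm{Tr}\,m\omega$.

**Lemma B.1.** If $T$ is $\epsilon$-DP on product states, then $\mathrm{Tr}\,T\omega^{\otimes n}\le h(\omega)^n\,\mathrm{Tr}\,T\sigma^{\otimes n}$ for all $\omega\ge0$.

*Proof.* Define $m_i\ge0$ by $\mathrm{Tr}\,m_i\xi=\mathrm{Tr}\,T(\omega^{\otimes(i-1)}\otimes\xi\otimes\sigma^{\otimes(n-i)})$. After normalizing $\omega$, privacy gives $\lambda_{\max}(m_i)\le e^\epsilon\lambda_{\min}(m_i)$. So $m_i$ is a nonnegative multiple of an element of $\mathcal K$, and $\mathrm{Tr}\,m_i\omega\le h(\omega)\,\mathrm{Tr}\,m_i\sigma$. Chain these $n$ inequalities. ∎

**Lemma B.2.** We have $\mathrm{Tr}\,M_n\omega^{\otimes n}\le h(\omega)^n$ for all $\omega\ge0$. Also, $m^{\otimes n}\le r_nM_n$ for all $m\in\mathcal K$, where $r_n=e(n+1)^{d^2-1}$.

*Proof.* The first claim is immediate. For the second we use the volume argument of Blum and Kalai [1999]. The set $\frac n{n+1}m+\frac1{n+1}\mathcal K\subseteq\mathcal K$ has $\pi$-measure $(n+1)^{-(d^2-1)}$. Each $m'$ in it satisfies $m'\ge\frac n{n+1}m$, and hence $m'^{\otimes n}\ge e^{-1}m^{\otimes n}$. ∎

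The next two lemmas are proved in Appendix G. For commuting states, the function in Lemma B.3 is $G(z)=e^{zH/2}$, a power of the rescaled clamped likelihood ratio.

**Lemma B.3.** There is a holomorphic $d\times d$ matrix function $G$ on $\{|\mathrm{Re}\,z|<1\}$ with the following properties, for all $z$ in the strip, $s\in(0,1)$ and $t\in\mathbb R$.

- (a) $G(z)^{-1}=G(-\bar z)^*$ and $\|G(z)\|\le e^{\epsilon/2}$. In particular, $G(it)$ is unitary.
- (b) $G(0)=I$, $G'(0)=H/2$ and $\mathrm{Tr}\,\rho\,G(z)^{-1}G'(z)=\mu/2$.
- (c) $G(s+it)G(s+it)^*\le m/a$ for some $m\in\mathcal K$, which may depend on $s$ and $t$.
- (d) $h\big(G(-s+it)\,\rho\,G(-s+it)^*\big)\le\kappa_s:=e^{(1-s)\epsilon}\big(a+(1-s)(1-a)\big)$.

**Lemma B.4.** Let $\widetilde M_n$ be positive definite operators such that, for all $m\in\mathcal K$ and $\omega\ge0$,
$$m^{\otimes n}\le r_n\widetilde M_n,\qquad \mathrm{Tr}\,\widetilde M_n\omega^{\otimes n}\le2h(\omega)^n .$$
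Let $S_n$ be the outcome of measuring $\log\widetilde M_n$ on $\rho^{\otimes n}$. Then $Y_n=(S_n-nD_\epsilon)/\sqrt n$ converges in distribution to $Y\sim\mathcal N(0,V_\epsilon)$. If $V_\epsilon=0$, this means $Y=0$.

## Appendix C. Proof of Lower Bound

*Proof of Theorem 4.2.* Fix $y>y'>\sqrt{V_\epsilon}\,q_\alpha$ and put $\beta=e^{-nD_\epsilon-y\sqrt n}$. Suppose that, for infinitely many $n$, some test $T$ is $\epsilon$-DP on product states and satisfies
$$\mathrm{Tr}\,T\rho^{\otimes n}\ge1-\alpha,\qquad\mathrm{Tr}\,T\sigma^{\otimes n}\le\beta .$$
For these $n$, set $\widetilde M_n=M_n+T/\beta$. For other $n$, set $\widetilde M_n=M_n$. By Lemmas B.1 and B.2, this sequence satisfies the hypotheses of Lemma B.4.

The function $f(x)=x/(x+1/n)$ is operator monotone on $[0,\infty)$. Since $T\le I$ and $T\le\beta\widetilde M_n$,
$$\frac T{1+1/n}\le f(T)\le f(\beta\widetilde M_n).$$
Take expectations in $\rho^{\otimes n}$ and use $f(x)\le\min\{1,nx\}$ to get
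$$\frac{1-\alpha}{1+1/n}\le\mathbb E f\big(e^{\sqrt n(Y_n-y)}\big)\le\mathbb P(Y_n\ge y')+ne^{-\sqrt n(y-y')} .$$
By Lemma B.4, the limit superior of the right side is at most $\mathbb P(Y\ge y')<1-\alpha$. This is a contradiction. Hence $\beta_n^{\rm prod}(\alpha)\ge\beta$ for all large $n$. Let $y\downarrow\sqrt{V_\epsilon}\,q_\alpha$. ∎

## Appendix D. Differential Privacy Analysis of Pri-Mix

*Proof of Theorem 5.1.* Fix a register $i$ and put
$$N=\int\lambda_{\min}(m)\;m^{\otimes(i-1)}\otimes I\otimes m^{\otimes(n-i)}\,\pi(dm).$$
Then $N\le M_n\le e^\epsilon N$. The function $f(x)=x/(x+\Lambda)$ is operator increasing, and $g=1-f$ is operator decreasing. They satisfy $f(e^\epsilon x)\le e^\epsilon f(x)$ and $g(x)\le e^\epsilon g(e^\epsilon x)$. Therefore
$$f(N)\le T_{n,\Lambda}\le e^\epsilon f(N),\qquad g(e^\epsilon N)\le I-T_{n,\Lambda}\le e^\epsilon g(e^\epsilon N).$$
The operators $f(N)$ and $g(e^\epsilon N)$ act as the identity on register $i$. Each therefore has the same expectation in any two states that agree after tracing out $i$. Both privacy inequalities follow. The argument holds for any probability measure $\pi$ on $\mathcal K$. ∎

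## Appendix E. Proof of Upper Bound

*Proof of Theorem 6.1.* We have $T_{n,\Lambda}\le M_n/\Lambda$ and $\mathrm{Tr}\,M_n\sigma^{\otimes n}=1$, which bounds the type II error.

Apply Lemma B.4 to $M_n$, and choose $y<y'<\sqrt{V_\epsilon}\,q_\alpha$. The type I error is
$$\mathbb E\,\frac1{1+e^{\sqrt n(Y_n-y)}}\le\mathbb P(Y_n\le y')+e^{-\sqrt n(y'-y)} .$$
Its limit superior is at most $\mathbb P(Y\le y')<\alpha$. ∎

## Appendix F. Sequential Tests

*Proof of Theorem 6.3.* Let $m_*\in\mathcal K$ maximize $\mathrm{Tr}\,\rho\log m$.

**Achievability.** Run Algorithm 1 with $m_*^{\otimes n}$ in place of $M_n$ and with $\log\Lambda=n(D_\epsilon^{\rm seq}-\eta)$, where $\eta>0$. This amounts to measuring each copy in an eigenbasis of $m_*$. The test is private on all states by Appendix D, and its type II error is at most $1/\Lambda$. Its type I error vanishes by the law of large numbers.

**Converse.** The gradient of the concave function $m\mapsto\mathrm{Tr}\,\rho\log m$ at $m_*$ is
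$$\omega=\int_0^\infty(m_*+uI)^{-1}\rho\,(m_*+uI)^{-1}du\ge0,$$
and $\mathrm{Tr}\,\omega m_*=1$. Optimality of $m_*$ on the convex set $\mathcal K$ gives $h(\omega)=1$. Concavity gives
$$\mathrm{Tr}\,\rho\log m\le D_\epsilon^{\rm seq}+\mathrm{Tr}\,\omega m-1\qquad\text{for all }m>0 .$$
If $\omega x=0$, then $\rho(m_*+uI)^{-1}x=0$ for all $u>0$. Multiplying by $u$ and letting $u\to\infty$ gives $\rho x=0$. So $\rho\le C\omega$ for some constant $C$.

For a measurement $\{\Gamma_j\}$, put $p_j=\mathrm{Tr}\,\rho\Gamma_j$ and $w_j=\mathrm{Tr}\,\omega\Gamma_j$. For positive numbers $\ell_j$, the operator Jensen inequality gives
$$\sum_jp_j\log\ell_j\le\mathrm{Tr}\,\rho\log\sum_j\ell_j\Gamma_j\le D_\epsilon^{\rm seq}+\sum_jw_j\ell_j-1 .$$
Let $\ell_j\to p_j/w_j$, read as $0$ when $p_j=0$. Then $X=\log(p_j/w_j)$ has mean at most $D_\epsilon^{\rm seq}$ under $p$. Its second moment is bounded uniformly over measurements, because $X\le\log C$ and $\mathbb Ee^{-X}\le\mathrm{Tr}\,\omega$.

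Now run a sequential private test $T$ on $\rho^{\otimes n}$, and let $X_i$ be this variable at step $i$. The two moment bounds hold conditionally on the past. Chebyshev's inequality for the centered martingale gives $\sum_iX_i\le n(D_\epsilon^{\rm seq}+\eta)$ with probability $1-o(1)$. By Lemma B.1 and a change of measure,
$$\mathrm{Tr}\,T\sigma^{\otimes n}\ge\mathrm{Tr}\,T\omega^{\otimes n}\ge e^{-n(D_\epsilon^{\rm seq}+\eta)}(1-\alpha-o(1)).$$

**Strict inequality.** Let $x=\lambda_{\min}(m_*)\in[e^{-\epsilon},1]$, and let $Q_\gamma$ project onto the eigenspaces of $m_*$ with eigenvalue above $\gamma$. Then
$$m_*=xI+\int_x^{e^\epsilon x}Q_\gamma\,d\gamma,\qquad\log m_*=(\log x)I+\int_x^{e^\epsilon x}Q_\gamma\,\frac{d\gamma}\gamma .$$
Since $\mathrm{Tr}\,\sigma m_*=1$, identity (4) gives
$$D_\epsilon^{\rm seq}=\log x+1-x+\int_x^{e^\epsilon x}\mathrm{Tr}\,Q_\gamma(\rho-\gamma\sigma)\,\frac{d\gamma}\gamma\le D_\epsilon .$$
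Suppose equality holds. Then for almost every $\gamma$ in the window, $Q_\gamma$ maximizes $\mathrm{Tr}\,Q(\rho-\gamma\sigma)$ over $0\le Q\le I$, and so it commutes with $\rho-\gamma\sigma$.

If $m_*\ne I$, then $Q_\gamma$ is a fixed nontrivial projection on some interval of $\gamma$. That projection commutes with both $\rho$ and $\sigma$, contrary to the hypothesis. If $m_*=I$, then $D_\epsilon=0$, so $\delta(1)=0$ and $\rho=\sigma$. This also contradicts the hypothesis. ∎

## Appendix G. Proofs of the Analytic Lemmas

### G.1 Proof of Lemma B.3

**Preliminaries.** Let $\mathcal H^p_\pm$ be the Hardy spaces of matrix functions on the upper and lower half-planes. Write $F_\pm$ for boundary values from above and below, and put
$$F^\sharp(\lambda)=F(\bar\lambda)^*,\qquad \mathcal Cf(\lambda)=\frac1{2\pi i}\int_{\mathbb R}\frac{f(\gamma)}{\gamma-\lambda}\,d\gamma .$$
Note that $(F^\sharp)_\pm=(F_\mp)^*$. We use two standard facts [Duren, 1970, Chapter 11].

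- The space $L^2(\mathbb R)$ is the orthogonal sum of $\mathcal H^2_+$ and $\mathcal H^2_-$, with projections $\Pi_\pm$. For $f\in L^2$, the function $\mathcal Cf$ lies in $\mathcal H^2_\pm$ on the two half-planes, and $(\mathcal Cf)_\pm=\pm\Pi_\pm f$.
- If $F$ lies in $\mathcal H^p_\pm$ on the two half-planes, with $p\in\{1,2\}$, then $F=\mathcal C(F_+-F_-)$.

Let $\mathcal B$ be the class of sums of a matrix polynomial and a function $\mathcal Cf$, where $f\in L^2$ is supported on $[a,b]$. It is closed under $\sharp$ and under multiplication by matrix polynomials. A product of two $\mathcal H^2$ functions lies in $\mathcal H^1$. Hence every product $F$ of two members of $\mathcal B$ satisfies
$$F(\lambda)=p(\lambda)+\frac1{2\pi i}\int_a^b\frac{F_+(\gamma)-F_-(\gamma)}{\gamma-\lambda}\,d\gamma,\qquad\lambda\notin[a,b],\tag{6}$$
where $p$ is the polynomial part of $F$ at infinity and the numerator is integrable.

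**Step 1: construction.** Put $L(\lambda)=\rho-\lambda\sigma$. For $z=s+it$ with $|s|<1$, let $J_z(\gamma)=e^{i\pi zP_\gamma}$ on $[a,b]$ and $J_z=I$ elsewhere on $\mathbb R$. The Hermitian part of $e^{-i\pi s/2}J_z$ is at least $\cos(\pi s/2)\min\{1,e^{-\pi t}\}I$. By the Lax–Milgram lemma, the bounded operator $u\mapsto\Pi_-(uJ_z)$ is invertible on $\mathcal H^2_-$. It depends holomorphically on $z$, and so does its inverse.

Let $u_z\in\mathcal H^2_-$ solve $\Pi_-(u_zJ_z)=-\Pi_-(J_z-I)$. Define
$$f_z=(I+u_z)(J_z-I),\qquad\Phi_z=I+\mathcal Cf_z\in\mathcal B,\qquad G(z)=\Phi_z(0).$$
The equation for $u_z$ says that $\Pi_-f_z=-u_z$. Therefore $\Phi_{z,-}=I+u_z$ and
$$\Phi_{z,+}=\Phi_{z,-}J_z.\tag{7}$$
The map $z\mapsto f_z\in L^2$ is holomorphic and $0\notin[a,b]$, so $G$ is holomorphic. Also $\Phi_0=I$. Write $\Phi_z(\lambda)=I-A_z/\lambda+O(\lambda^{-2})$ at infinity.

Since $J_{-\bar z}^*=J_z$, relation (7) shows that $\Phi_z\Phi_{-\bar z}^\sharp$ has equal boundary values from both sides. By (6), it equals $I$. Thus $\Phi_z^{-1}=\Phi_{-\bar z}^\sharp\in\mathcal B$. Evaluating at $\lambda=0$ gives the identity in (a).

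**Step 2: conserved quantities.** The matrix $J_z(\gamma)$ commutes with $L(\gamma)$, so $\Phi_zL\Phi_z^{-1}$ has no jump. By (6),
$$\Phi_z(\lambda)L(\lambda)\Phi_z(\lambda)^{-1}=R_z-\lambda\sigma,\qquad\text{where }R_z=G(z)\rho\,G(z)^{-1}.$$
For every scalar polynomial $g$, it follows that $\mathrm{Tr}\,g(R_z-\lambda\sigma)=\mathrm{Tr}\,g(L(\lambda))$ identically in $\lambda$. Differentiating in $\lambda$ gives
$$\mathrm{Tr}\,\sigma g'(R_z-\lambda\sigma)=\mathrm{Tr}\,\sigma g'(L(\lambda)).$$

Put $P^z_\gamma=\Phi_{z,-}(\gamma)P_\gamma\Phi_{z,-}(\gamma)^{-1}$. For almost every $\gamma\in[a,b]$, the matrix $\Phi_{z,-}(\gamma)$ conjugates $L(\gamma)$ to $R_z-\gamma\sigma$. Fix such a $\gamma$ and choose $g$ with $g'(L(\gamma))=P_\gamma$. Then $g'(R_z-\gamma\sigma)=P^z_\gamma$. We also have $\mathrm{Tr}\,(R_z-\gamma\sigma)P_\gamma^z=\mathrm{Tr}\,L(\gamma)P_\gamma$. Hence
$$\mathrm{Tr}\,\sigma P^z_\gamma=\mathrm{Tr}\,\sigma P_\gamma,\qquad\mathrm{Tr}\,R_zP^z_\gamma=\mathrm{Tr}\,\rho P_\gamma.\tag{8}$$

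Differentiating (7) in $z$ shows that $(\partial_z\Phi_z)\Phi_z^{-1}$ has jump $i\pi P^z_\gamma$. It vanishes at infinity, so (6) gives
$$(\partial_z\Phi_z)\Phi_z^{-1}(\lambda)=\frac12\int_a^b\frac{P^z_\gamma}{\gamma-\lambda}\,d\gamma.\tag{9}$$
At $\lambda=z=0$, this reads $G'(0)=H/2$. At $\lambda=0$ and general $z$, (8) yields
$$\mathrm{Tr}\,\rho\,G^{-1}G'=\mathrm{Tr}\,R_zG'G^{-1}=\mu/2 .$$
This proves (b). The coefficient of $1/\lambda$ in (9) gives $\partial_zA_z=\frac12\int_a^bP^z_\gamma\,d\gamma$. By (8), (5) and $A_0=0$,
$$\mathrm{Tr}\,\sigma A_z=z(1-a)/2.\tag{10}$$

**Step 3: the norm bound and (c).** Let $W=\Phi_z\Phi_z^\sharp$. Then $W_+=\Phi_{z,-}J_z\Phi_{z,-}^*$ and $W_-=W_+^*$. By (6),
$$W(\lambda)=I+\int_a^b\frac{k(\gamma)}{\gamma-\lambda}\,d\gamma,\qquad k=\frac{e^{-\pi t}\sin\pi s}\pi\,\Phi_{z,-}P_\gamma\Phi_{z,-}^* .$$
If $s\le0$, then $k\le0$, so $G(z)G(z)^*=W(0)\le I$.

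If $s>0$, then $k\ge0$. For real $\lambda>b$, we have $W(\lambda)=\Phi_z(\lambda)\Phi_z(\lambda)^*\ge0$, which implies $\int k\le(\lambda-a)I$. Letting $\lambda\downarrow b$ gives $\int k\le(b-a)I$. Therefore
$$I\le W(0)\le I+\frac1a\int_a^bk\le e^\epsilon I .$$
This completes (a). The expansion of $W$ at infinity gives $\int k=A_z+A_z^*$. By (10),
$$\mathrm{Tr}\,\sigma W(0)\le1+s(1-a)/a\le1/a .$$
So $m=W(0)/\mathrm{Tr}\,\sigma W(0)$ lies in $\mathcal K$ and satisfies (c).

**Step 4: proof of (d).** Now let $z=-s+it$ with $0<s<1$. Put
$$U=\Phi_zL\Phi_z^\sharp,\qquad\omega=U(0)=G(z)\rho G(z)^*,\qquad B=\rho+A_z\sigma+\sigma A_z^* .$$
The polynomial part of $U$ is $B-\lambda\sigma$. By (10), $\mathrm{Tr}\,B=1-s(1-a)$. We claim that
$$\omega\le B,\qquad e^{s\epsilon}\omega\le B+s(b-a)\sigma.\tag{11}$$

Fix a vector $x$. Set $v(\lambda)=x^*U(\lambda)x$, $c_0=x^*Bx$ and $c_1=x^*\sigma x\ge0$. On $[a,b]$, we have $U_-=U_+^*$ and
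$$U_+=\Phi_{z,-}\big[e^{-i\pi s-\pi t}L(\gamma)P_\gamma+L(\gamma)(I-P_\gamma)\big]\Phi_{z,-}^* .$$
Here $L(\gamma)P_\gamma\ge0$ and $L(\gamma)(I-P_\gamma)\le0$. So $v_+(\gamma)$ lies in the cone
$$\Sigma=\{re^{i\phi}:r\ge0,\ -\pi\le\phi\le-\pi s\}.$$
By (6),
$$v(\lambda)=c_0-c_1\lambda+\frac1\pi\int_a^b\frac{\mathrm{Im}\,v_+(\gamma)}{\gamma-\lambda}\,d\gamma .$$
Since $\mathrm{Im}\,v_+\le0$, we get $v(0)\le c_0$. This is the first inequality in (11).

The same formula shows that either $v$ is a real constant or $\mathrm{Im}\,v<0$ throughout the upper half-plane. A constant value must lie in $\Sigma$ and equal $x^*\omega x\ge0$. It is therefore zero, and the second inequality holds for this $x$.

In the other case, $\arg v\in(-\pi,0)$ is a bounded harmonic function. The boundary values of $v$ are nonzero almost everywhere, by the Luzin–Privalov theorem. So the boundary values of $\arg v$ are at most $-\pi s$ on $[a,b]$ and at most $0$ elsewhere. The bounded harmonic function $\arg\frac{b-\lambda}{a-\lambda}\in(0,\pi)$ has boundary values $\pi$ on $(a,b)$ and $0$ outside $[a,b]$. By the Poisson representation,
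$$w(\lambda)=v(\lambda)\Big(\frac{b-\lambda}{a-\lambda}\Big)^s$$
has argument in $(-\pi,0]$ on the upper half-plane, where the power is the principal branch.

Thus $-w$ has nonnegative imaginary part there. It is also holomorphic off $[a,b]$ and real on $\mathbb R\setminus[a,b]$. The Herglotz representation theorem gives a finite positive measure $\nu$ on $[a,b]$ with
$$w(\lambda)=c_0+s(b-a)c_1-c_1\lambda-\int\frac{\nu(d\gamma)}{\gamma-\lambda}.$$
The polynomial part is read off at infinity. At $\lambda=0$, we obtain $e^{s\epsilon}v(0)\le c_0+s(b-a)c_1$. This proves (11).

Every element of $\mathcal K$ is a positive multiple of some $m=(I-Q)+e^\epsilon Q$ with $0\le Q\le I$. For such $m$, (11) gives
$$\begin{aligned}\mathrm{Tr}\,m\omega&\le e^{(1-s)\epsilon}\big[\mathrm{Tr}\,(I-Q)\omega+e^{s\epsilon}\,\mathrm{Tr}\,Q\omega\big]\\&\le e^{(1-s)\epsilon}\big[\mathrm{Tr}\,B+(b-a)\,\mathrm{Tr}\,Q\sigma\big]\\&=e^{(1-s)\epsilon}\big[a\,\mathrm{Tr}\,m\sigma+(1-s)(1-a)\big]\\&\le\kappa_s\,\mathrm{Tr}\,m\sigma .\end{aligned}$$
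The last step uses $\mathrm{Tr}\,m\sigma\ge1$. Hence $h(\omega)\le\kappa_s$. ∎

### G.2 Proof of Lemma B.4

Write $M=\widetilde M_n$, $V=V_\epsilon$ and $\chi_n(u)=\mathbb Ee^{uY_n}$. Recall that $D_\epsilon=\log a+\mu$ and $\mathbb Ee^{\theta S_n}=\mathrm{Tr}\,\rho^{\otimes n}M^\theta$. We apply Hadamard's three-lines theorem twice.

**Step 1: bounding $\chi_n$ from below.** For $0<\theta<s<1$, consider the bounded holomorphic function $M^{-z/(2s)}G(z)^{\otimes n}$ on $0\le\mathrm{Re}\,z\le s$. It is unitary on the left edge. On the right edge, its squared operator norm is at most $r_na^{-n}$, by Lemma B.3(c) and the first hypothesis. The three-lines theorem at $z=\theta$, followed by $s\uparrow1$, gives
$$W_\theta^{\otimes n}\le(r_na^{-n}M)^\theta,\qquad\text{where }W_\theta=G(\theta)G(\theta)^*.\tag{12}$$
By Lemma B.3(a), $W_{-\theta}=W_\theta^{-1}$. So $\log W_\theta$ is an odd smooth function of $\theta$, and Lemma B.3(b) gives $\log W_\theta=\theta H+O(\theta^3)$. Hence
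$$\log\mathrm{Tr}\,\rho W_{\pm\theta}=\pm\theta\mu+\theta^2V/2+O(\theta^3).$$
Put $\theta=u/\sqrt n$ with $u>0$ fixed, so that $r_n^\theta\to1$. Take expectations in (12), and also in the reversed inequality between the inverses of its two sides. This yields
$$\liminf_n\chi_n(u)\ge e^{u^2V/2},\qquad\limsup_n\chi_n(-u)\le e^{u^2V/2}.\tag{13}$$

**Step 2: bounding $\chi_n$ from above.** Let $\varphi(z)=\log\mathrm{Tr}\,G(z)\rho G(z)^*$, viewed as a function of $s=\mathrm{Re}\,z$ and $t=\mathrm{Im}\,z$. Both $G$ and $G^{-1}$ are bounded on the strip. By Cauchy's estimates, each partial derivative of $\varphi$ is bounded on $|s|\le1/2$.

By Lemma B.3(a,b), for every real $t$,
$$\varphi(it)=0,\qquad\partial_s\varphi(it)=2\,\mathrm{Re}\,\mathrm{Tr}\,\rho\,G(it)^{-1}G'(it)=\mu .$$
Since $\partial_t^2\varphi(0)=0$,
$$\partial_s^2\varphi(0)=4\,\partial_z\partial_{\bar z}\varphi(0)=4\big(\mathrm{Tr}\,G'(0)\rho G'(0)^*-|\mathrm{Tr}\,G'(0)\rho|^2\big)=V .$$
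Taylor's theorem now gives $\varphi(\theta+it)=\theta\mu+\theta^2V/2+O(\theta^2|t|+\theta^3)$, uniformly in $0<\theta\le1/2$ and $t\in\mathbb R$. As $\theta^2|t|\le\theta^{5/2}+\theta^{3/2}t^2$, there is a constant $C$ such that
$$\varphi(\theta+it)\le\theta\mu+\theta^2V/2+C\theta^{5/2}+C\theta^{3/2}t^2.\tag{14}$$

Fix $s\in(0,1)$. On $-\theta\le\mathrm{Re}\,z\le s$, consider the bounded holomorphic function
$$F(z)=e^{nC\theta^{3/2}z^2/2}\;M^{\frac{z+\theta}{2(s+\theta)}}\,\big(G(-z)\rho^{1/2}\big)^{\otimes n},$$
measured in the Hilbert–Schmidt norm. On the left edge, the power of $M$ is unitary, and the scalar factor cancels the $t^2$ term of (14). Thus
$$\log\|F\|_2^2\le n\big(\theta\mu+\theta^2V/2+2C\theta^{5/2}\big).$$
On the right edge, Lemma B.3(d) and the second hypothesis give
$$\log\|F\|_2^2\le nC\theta^{3/2}+\log2+n\log\kappa_s .$$
At $z=0$, we have $\|F(0)\|_2^2=\mathrm{Tr}\,\rho^{\otimes n}M^{\theta/(s+\theta)}$. The three-lines theorem weights the left and right bounds by $s/(s+\theta)$ and $\theta/(s+\theta)$. Let $s\uparrow1$, so that $\kappa_s\to a$. With $\vartheta=\theta/(1+\theta)$, we obtain
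$$\log\mathbb Ee^{\vartheta S_n}\le n\vartheta D_\epsilon+n\theta^2V/2+3Cn\theta^{5/2}+\vartheta\log2 .$$
Choosing $\vartheta=u/\sqrt n$ gives $\limsup_n\chi_n(u)\le e^{u^2V/2}$ for every $u>0$.

**Step 3: convergence.** By (13) and Step 2, $\chi_n(u)\to e^{u^2V/2}$ for every $u>0$, and $\chi_n(-u)$ stays bounded. The functions $\chi_n$ are entire, and $|\chi_n(\zeta)|\le\chi_n(R)+\chi_n(-R)$ for $|\zeta|\le R$. By Vitali's theorem, $\chi_n(\zeta)\to e^{\zeta^2V/2}$ for all complex $\zeta$. On the imaginary axis this is convergence of characteristic functions, and Lévy's continuity theorem completes the proof. ∎
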